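# Quantum Wasserstein Barycenters of Finite-Rank States: Loss of Sparsity, Localization, and Sharp Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters of finitely supported measures are finitely supported, and Gerolin and Lin showed that the $2$-quantum Wasserstein barycenter of pure states is pure. We determine what happens for inputs of finite rank, in both the quantum-state and the quantum-channel formulation.

If only one input is mixed, and its rank is $r$, then some barycenter has rank at most $r^2$, and this bound is sharp. With two mixed inputs there is no bound: two mixtures of the vacuum and the one-photon state can have a unique barycenter that is faithful. For these inputs the optimal couplings cannot be glued, and no finite semidefinite program gives the optimal value.

What survives is localization. Every barycenter of finite-rank states is dominated by a mixture of coherent states centered near an explicit compact convex set. This yields sharp bounds on its eigenvalues, governed in one mode by the logarithmic capacity of that set.

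## 1. Introduction

We study the barycenter problem of Gerolin and Lin [11] for inputs of finite rank. Let $\mathcal H=L_2(\mathbb R^m)$, with canonical observables $(R_1,\dots,R_{2m})=(Q_1,P_1,\dots,Q_m,P_m)$. Given states $\sigma_1,\dots,\sigma_N$, positive weights $\alpha_s$ with sum one, and $\tau\in\{\pm1\}$, the problem is
$$
\mathcal B_\tau(\boldsymbol\sigma\mid\boldsymbol\alpha)=\inf_\rho\sum_{s=1}^N\alpha_s\,\mathcal{QW}_{2,\tau}^2(\rho,\sigma_s),\tag{1.1}
$$
where
$$
\mathcal{QW}_{2,\tau}^2(\rho,\sigma)=\inf_\pi\operatorname{Tr}\Big[\pi\sum_{j=1}^{2m}\big(R_j\otimes1-1\otimes R_j^{(\tau)}\big)^2\Big].
$$
For $\tau=+1$, the state $\pi$ on $\mathcal H\otimes\mathcal H$ has marginals $\rho,\sigma$, and $R_j^{(\tau)}=R_j$. This is the quantum-state formulation [5, 12]. For $\tau=-1$, the state $\pi$ on $\mathcal H\otimes\mathcal H^*$ has marginals $\rho,\sigma^\top$, and $R_j^{(\tau)}=R_j^\top$. This is the quantum-channel formulation [8].

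A minimizer of (1.1) is called a barycenter. For inputs of finite energy, barycenters and optimal couplings exist, and every barycenter has finite energy [11, Section 4].

**Finite-rank states.** The classical problem of Agueh and Carlier [1] becomes finite-dimensional for Gaussian inputs and for finitely supported inputs. In the second case, Anderes, Borgwardt and Miller [2] showed that every barycenter is finitely supported and can be found by a linear program. If the inputs have $r_s$ atoms, some barycenter has at most $1+\sum_s(r_s-1)$ atoms.

Gerolin and Lin established the quantum counterpart of the Gaussian case. They also proved that pure inputs have a unique barycenter, which is a coherent state [11, Lemma 5.26]. Pure states play the role of Dirac masses, so this is the first instance of a possible discrete theory. It suggests the question studied here:

> *Do states of finite rank have a barycenter of finite rank? If not, how far from sparse can their barycenters be?*

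We know of no earlier result on this question beyond the pure case. Transport between two prescribed finite-rank states is studied in [4, 5]; there the coupling lives on a finite-dimensional space from the outset. Ehrlacher and Nenna [9] obtained finite-rank minimizers for a quantum transport problem with finitely many moment constraints. Their setting resembles our case of a single mixed input. With two mixed inputs, equality of the barycentric marginals imposes infinitely many constraints.

### Main contributions and organization of the paper

**Rank.** We find the exact quantum counterpart of the bound in [2] (Theorem 2.1). It is infinite as soon as two inputs are mixed, because of an explicit family of two-level states with a faithful barycenter (Theorem 2.2). The same phenomenon occurs arbitrarily close to any family of two or more non-Gaussian pure one-mode states (Corollary 2.3). It rules out both gluing and an exact finite-dimensional formulation (Corollary 2.4).

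**Localization.** We prove a phase-space support theorem for barycenters of finite-rank states (Theorem 2.5), which contains the pure-input result of [11]. It gives eigenvalue bounds that the two-level examples attain, including the constants (Corollary 2.6).

**Organization of the paper.** The results are stated in Section 2. Section 3 reduces the problem to a mode–matrix interaction and bounds the photon-number tails. Section 4 treats the rank and Section 5 the localization. Three explicit computations are left to the appendices.

## 2. Statement of the main results

Throughout, the inputs have finite rank and finite energy, and $\tau\in\{\pm1\}$ is arbitrary. We write
$$a_j=(Q_j+iP_j)/\sqrt{2\hbar},\qquad \hat n=\sum_ja_j^\dagger a_j.$$
Fock states are denoted by $|n\rangle$, and coherent states by $|z\rangle=e^{-|z|^2/2}e^{z\cdot a^\dagger}|0\rangle$ for $z\in\mathbb C^m$. The dot product is bilinear.

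### 2.1. The rank of barycenters

**Theorem 2.1 (Exact rank bound).** *Fix the weights and integers $r_1,\dots,r_N\ge1$. Let $\mathsf R$ be the supremum, over all $m$ and all inputs with $\operatorname{rank}\sigma_s\le r_s$, of the smallest rank of a barycenter.*

1. *If at most one $r_s$ exceeds $1$, then every barycenter has finite rank, and $\mathsf R=(\max_sr_s)^2$.*
2. *Otherwise $\mathsf R=\infty$, and there are one-mode inputs whose only barycenter is faithful.*

The examples in the second part are the two-level states
$$
\theta_{-1}(q)=(1-q)|0\rangle\langle0|+q|1\rangle\langle1|,\qquad
\theta_{+1}(q)=q|0\rangle\langle0|+(1-q)|1\rangle\langle1|.
$$

**Theorem 2.2 (Faithful barycenters of two-level states).** *Let $\sigma_s=\theta_\tau(q_s)$ with $0\le q_s\le\alpha_s^2/25$. The barycenter is unique and has the form $\bar\rho=\sum_np_n|n\rangle\langle n|$. If the nonzero $q_s$ all coincide, its rank is at most two. Otherwise $p_n>0$ for every $n$, and*
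$$\liminf_{n\to\infty}(n!\,p_n)^{1/n}\ge\min_s\alpha_s^2.$$
*For every $m$, the unique barycenter of the states $\sigma_s^{\otimes m}$ is $\bar\rho^{\otimes m}$.*

For example, take $\tau=-1$ and equal weights. The barycenter of $\operatorname{diag}(0.99,0.01)$ and $\operatorname{diag}(0.995,0.005)$ then occupies every Fock level.

**Idea of the proof.** An optimal coupling pairs mass at level $n$ of the barycenter with mass at level $n+1$. The gain is the square root of the product of the two masses. Hence any unpaired mass at level $n$ makes it profitable to occupy level $n+1$. The newly occupied level is then unpaired for another input, and the process repeats. A dual certificate shows that it never stops. Chains of alternating $2\times2$ blocks also underlie the infinite-dimensional Bell strategies of Pál–Vértesi [14] and Coladangelo–Stark [7].

**Corollary 2.3 (Instability of the pure case).** *Consider pure one-mode inputs, at least two of which are non-Gaussian. They are a trace-norm limit of inputs of rank at most two whose barycenter is unique and faithful.*

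Classically, the optimal couplings with a barycenter can be glued into one multi-marginal plan [1, 2]. We say that quantum couplings $\pi_1,\dots,\pi_N$ *can be glued* if they are the corresponding two-party marginals of a single $(N+1)$-party state.

**Corollary 2.4 (No gluing and no finite program).** *Let $N=2$, $\alpha_1=\alpha_2=\frac12$ and $\sigma_s=\theta_\tau(q_s)$, with $0<q_2<q_1<1/100$.*

1. *The optimal couplings with the barycenter cannot be glued.*
2. *The function $(q_1,q_2)\mapsto\mathcal B_\tau$ is not semialgebraic on any open box in this region.*

By the Tarski–Seidenberg theorem, $\mathcal B_\tau$ is therefore not the value of any finite semidefinite program whose data are semialgebraic in $(q_1,q_2)$. For Gaussian inputs, such a program does exist [11, Theorem 2.5].

### 2.2. Localization and spectral decay

Define compact convex subsets of $\mathbb C^m$ by
$$
K_s=\big\{(\operatorname{Tr}\omega a_j)_{j\le m}:\ \omega\text{ is a state supported in }\operatorname{Ran}\sigma_s\big\},\qquad K=\sum_s\alpha_sK_s.
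$$
Let $h_K(\zeta)=\max_{z\in K}\operatorname{Re}(\zeta\cdot z)$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm.

**Theorem 2.5 (Localization).** *Every barycenter $\rho$ satisfies*
$$
\|e^{\zeta\cdot a}\rho^{1/2}\|_2\le e^{h_K(\zeta)},\qquad\zeta\in\mathbb C^m.\tag{2.1}
$$
*Moreover, for every bounded open set $U\supset K$ there is $C<\infty$ such that*
$$
\rho\le C\int_U|z\rangle\langle z|\,dz.\tag{2.2}
$$

This replaces the classical inclusion of the barycenter's support in $\sum_s\alpha_s\operatorname{conv}\operatorname{supp}\mu_s$. For pure inputs, $K$ is a point $z$. Expanding (2.1) to second order then gives $(a_j-z_j)\rho^{1/2}=0$, so $\rho=|z\rangle\langle z|$.

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $\rho$, and put
$$\operatorname{rank}_\varepsilon\rho=\min\Big\{k:\sum_{j\ge k}\lambda_j\le\varepsilon\Big\}.$$

**Corollary 2.6 (Sharp spectral decay).** *Every barycenter satisfies*
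$$
\operatorname{rank}_\varepsilon\rho\le\frac{1+o(1)}{m!}\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^m\qquad(\varepsilon\to0).\tag{2.3}
$$
*If $m=1$ and $\operatorname{cap}$ denotes logarithmic capacity, then*
$$
\limsup_{k\to\infty}(k!\,\lambda_k)^{1/k}\le\operatorname{cap}(K)^2.\tag{2.4}
$$
*For the inputs of Corollary 2.4, $(k!\,\lambda_k)^{1/k}\to\operatorname{cap}(K)^2=\frac14$. Their $m$-fold tensor powers give equality in (2.3).*

The step from (2.2) to (2.4) follows the capacity asymptotics of Filonov and Pushnitski [10] for Toeplitz operators with compactly supported symbols.

The constant $1/25$ is not optimized. We do not know whether infinite rank persists under all small rank-two perturbations of the inputs in Theorem 2.2.

## 3. Preliminaries

### 3.1. The reduced problem

For $\tau=+1$, let $\mathcal K_s=\operatorname{Ran}\sigma_s$, let $\varsigma_s$ be the restriction of $\sigma_s$, and let $b_{s,j}$ be the compression of $a_j$ to $\mathcal K_s$. For $\tau=-1$, take the dual space and the transposes of these operators. In both cases $\varsigma_s$ is faithful on $\mathcal K_s$, and
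$$\operatorname{Re}(\zeta\cdot b_s)\le h_{K_s}(\zeta),\qquad\text{where }\operatorname{Re}X=\tfrac12(X+X^\dagger).$$

Call $\boldsymbol\pi=(\pi_s)$ *admissible* if each $\pi_s$ is a state on $\mathcal H\otimes\mathcal K_s$ with second marginal $\varsigma_s$, and all first marginals equal one state $\rho$ of finite energy. Expanding the squares shows that the total cost is $2\hbar\big(\mathcal E(\boldsymbol\pi)+m+\sum_s\alpha_s\operatorname{Tr}\hat n\sigma_s\big)$, where
$$
\mathcal E(\boldsymbol\pi)=\operatorname{Tr}\hat n\rho-\sum_s\operatorname{Tr}V_s\pi_s,\qquad
V_s=\alpha_s\sum_j\big(a_j^\dagger\otimes b_{s,j}+a_j\otimes b_{s,j}^\dagger\big).
$$
Let $\mathcal E_*=\min\mathcal E$. The barycenters are exactly the first marginals of the optimal families.

We use three elementary facts.

- An input with $b_s=0$ can be omitted from $\mathcal E$.
- Adding scalars $z_s\in\mathbb C^m$ to the $b_s$ displaces the barycenters by $\sum_s\alpha_sz_s$.
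- Applying one energy-finite channel to the first factor of every $\pi_s$ preserves admissibility.

### 3.2. Photon-number tails

Put $\kappa=\sum_{s,j}\alpha_s\|b_{s,j}\|$ and $\mathsf P_M=\mathbf 1_{\hat n\le M}$. Let $\mathcal E_M$ be the minimum of $\mathcal E$ when $\rho$ is required to be supported in $\operatorname{Ran}\mathsf P_M$. This is a finite semidefinite program.

**Lemma 3.1.** *For every barycenter $\rho$ and every $M\ge0$,*
$$
t_M:=\operatorname{Tr}(\rho\,\mathbf 1_{\hat n\ge M})\le\frac{(4\kappa^2)^M}{M!},\qquad 0\le\mathcal E_M-\mathcal E_*\le\kappa^2t_M.
$$

*Proof.* Apply to an optimal family the channel
$$\omega\mapsto\mathsf P_M\omega\mathsf P_M+\operatorname{Tr}\big((1-\mathsf P_M)\omega\big)|0\rangle\langle0|.$$
It lowers the photon number by $u_M=\operatorname{Tr}(\rho\,\hat n\mathbf 1_{\hat n>M})$. Its adjoint replaces $a_j^\dagger$ by $a_j^\dagger-\mathbf 1_{\hat n>M}\,a_j^\dagger\,\mathbf 1_{\hat n\ge M}$. The Cauchy–Schwarz inequality gives
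$$
0\le\mathcal E_M-\mathcal E_*\le-u_M+2\kappa\sqrt{u_Mt_M}\le\kappa^2t_M.
$$
In particular $(M+1)t_{M+1}\le u_M\le4\kappa^2t_M$, and we conclude by induction. ∎

## 4. The rank of barycenters

### 4.1. Couplings that can be glued

**Proposition 4.1.** *If an optimal family can be glued, its barycenter has finite rank. If at most one input is mixed, with rank $r$, then every barycenter has finite rank, and some barycenter has rank at most $r^2$.*

*Proof.* The operator $H=\hat n-\sum_sV_s$ on $\mathcal H\otimes\bigotimes_s\mathcal K_s$ is bounded below and has compact resolvent, because each $V_s$ is infinitesimally $\hat n$-bounded.

Let $v(\varsigma_1',\dots,\varsigma_N')$ be the infimum of $\operatorname{Tr}H\Pi$ over finite-energy states $\Pi$ with marginals $\varsigma_s'$. This function is finite and convex. The point $(\varsigma_s)$ is interior to the product of the state spaces, so $v$ has a subgradient $(-B_s)$ there. The minimizers at this point are therefore exactly the states with marginals $\varsigma_s$ that are supported in the ground space of $H+\sum_sB_s$. That space is finite-dimensional.

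A state that glues an optimal family is such a minimizer. It has finite rank, and so does its marginal on $\mathcal H$.

If at most one input is mixed, all other $\mathcal K_s$ are one-dimensional, and every family can be glued. We use Choi's extreme-point argument [6]. Let $\Pi$ be an extreme point of the compact convex set of minimizers, and let $d$ be its rank. If $d>r$, some nonzero Hermitian operator supported in $\operatorname{Ran}\Pi$ has zero partial trace over $\mathcal H$. This contradicts extremality. Hence $d\le r$, and the marginal on $\mathcal H$ has rank at most $dr\le r^2$. ∎

### 4.2. Two-level inputs

In this subsection $m=1$. After omitting inputs with $b_s=0$, we assume that $\mathcal K_s=\mathbb C^2$ and
$$
\alpha_sb_s=c_s|{\uparrow}\rangle\langle{\downarrow}|,\qquad
\varsigma_s=(1-q_s)|{\downarrow}\rangle\langle{\downarrow}|+q_s|{\uparrow}\rangle\langle{\uparrow}|,
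$$
where
$$
c_s>0,\qquad\sum_sc_s^2\le1,\qquad0<q_s\le c_s^2/25.\tag{4.1}
$$

The duality theorem of [11] does not provide optimal potentials, so we construct them.

**Lemma 4.2 (Optimal potentials).** *There are real numbers $\eta$, $\beta_s$ and $A_s(n)$, $n\ge0$, such that*
$$
A_s(n)\ge0,\qquad A_s(n)+\beta_s\ge0,\qquad\sum_sA_s(n)=n+\eta,
$$
$$
A_s(n)\big(A_s(n+1)+\beta_s\big)\ge c_s^2(n+1),\tag{4.2}
$$
*and $\mathcal E_*=-\eta-\sum_s\beta_sq_s$.*

*Proof.* The program defining $\mathcal E_M$ is strictly feasible, as products of faithful states show. Its dual optimum is therefore attained, with no gap. The dual maximizes $-\sum_s\operatorname{Tr}B_s\varsigma_s$ over Hermitian $A_s,B_s$ subject to
$$\sum_sA_s=\hat n,\qquad A_s\otimes1+1\otimes B_s-V_s\ge0,$$
with all operators compressed to $\operatorname{Ran}\mathsf P_M$.

The data are invariant under $e^{i\vartheta\hat n}\otimes e^{-i\vartheta|\uparrow\rangle\langle\uparrow|}$. By averaging, we may take $A_s$ and $B_s$ diagonal. Now move the scalar $\langle{\downarrow}|B_s|{\downarrow}\rangle$ from $B_s$ to $A_s$. This gives the stated constraints up to level $M$, together with
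$$
-\mathcal E_M=\eta+\sum_s\beta_sq_s=\sum_s\big[(1-q_s)A_s(0)+q_s(A_s(0)+\beta_s)\big].
$$
The terms on the right are nonnegative, and $-\mathcal E_M\le-\mathcal E_*$. Thus $A_s(0)$, $\beta_s$ and $\eta$ are bounded uniformly in $M$. Also $0\le A_s(n)\le n+\eta$. A diagonal subsequence converges, and $\mathcal E_M\to\mathcal E_*$ by Lemma 3.1. ∎

Fix such potentials and set
$$H_s=A_s(\hat n)\otimes1+\beta_s\,1\otimes|{\uparrow}\rangle\langle{\uparrow}|-V_s.$$
This operator is the direct sum of the scalar $A_s(0)+\beta_s$ on $|0,\uparrow\rangle$ and the positive semidefinite blocks
$$
\begin{pmatrix}A_s(n)&-c_s\sqrt{n+1}\\-c_s\sqrt{n+1}&A_s(n+1)+\beta_s\end{pmatrix}
\quad\text{on }\operatorname{span}\{|n,\downarrow\rangle,|n+1,\uparrow\rangle\}.
$$
Its entries are $O(n)$, and every admissible family satisfies
$$\sum_s\operatorname{Tr}H_s\pi_s=\mathcal E(\boldsymbol\pi)-\mathcal E_*.$$
Hence each $\pi_s$ in an optimal family is supported in $\ker H_s$.

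Call $n$ *active for $s$* if equality holds in (4.2), and put
$$
g_s(n)=\frac{c_s\sqrt{n+1}}{A_s(n+1)+\beta_s}>0.
$$
If $n$ is active, then $A_s(n)=c_s\sqrt{n+1}\,g_s(n)$, and the kernel of the $n$th block is spanned by
$$
|n,\downarrow\rangle+g_s(n)|n+1,\uparrow\rangle.\tag{4.3}
$$
Otherwise the block is invertible.

**Lemma 4.3.** *For every $s$, the level $0$ is active and $\beta_s>2$. No level $n\ge1$ is active for all $s$.*

*Proof.* Take an optimal family, and let $\bar n=\operatorname{Tr}\hat n\rho$ and $p_0=\langle0|\rho|0\rangle$. Comparison with the vacuum gives $\mathcal E_*\le0$. By Cauchy–Schwarz and (4.1),
$$
\bar n\le2\sum_sc_s\sqrt{q_s}\sqrt{\bar n+1}\le\tfrac25\sqrt{\bar n+1}.
$$
Thus $\bar n<\frac12$, and so $p_0>\frac12>q_s$. It follows that $\pi_s$ gives positive weight to $|0,\downarrow\rangle$, so $0$ is active.

By (4.3), the weight of $|1,\uparrow\rangle$ is $g_s(0)^2$ times that of $|0,\downarrow\rangle$. Adding the weight of $|0,\uparrow\rangle$, we obtain
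$$q_s\ge\min\{1,g_s(0)^2\}\,p_0.$$
Hence $g_s(0)\le\sqrt{2q_s}\le\sqrt2\,c_s/5$. Consequently
$$
0<\eta=\sum_sc_sg_s(0)\le\frac{\sqrt2}5,\qquad
\beta_s=\frac{c_s}{g_s(0)}-A_s(1)\ge\frac5{\sqrt2}-1-\frac{\sqrt2}5>2.
$$
If $n\ge1$ is active for $s$, then $A_s(n)<c_s^2(n+1)/2\le c_s^2n$. If this held for every $s$, summing would give $n+\eta<n$. ∎

**Proposition 4.4.** *Under (4.1), the barycenter is unique and has the form $\bar\rho=\sum_np_n|n\rangle\langle n|$. If the $q_s$ are not all equal, then every $p_n$ is positive and*
$$\liminf_n(n!\,p_n)^{1/n}\ge\min_sc_s^2.$$
*If there is only one $q_s$, then $\bar\rho$ has rank two. The $m$-fold tensor powers of the inputs have the unique barycenter $\bar\rho^{\otimes m}$.*

*Proof. Uniqueness.* We treat all tensor powers at once. Their objective is the sum of the $m$ one-mode objectives, so tensor powers of an optimal one-mode family are optimal. It follows that in every optimal family, $\pi_s$ is supported in $(\ker H_s)^{\otimes m}$.

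Since $\beta_s>0$, the space $\ker H_s$ is spanned by the vectors (4.3). Let $\omega_s$ be the block of $\pi_s$ in which all spins are $\downarrow$. For multi-indices $\mathbf n,\mathbf n'$ we obtain
$$
\rho(\mathbf n,\mathbf n')=\omega_s(\mathbf n,\mathbf n')+\sum_{\emptyset\ne I\subset[m]}\Big(\prod_{j\in I}g_s(n_j-1)g_s(n_j'-1)\Big)\,\omega_s(\mathbf n-\mathbf 1_I,\mathbf n'-\mathbf 1_I),\tag{4.4}
$$
where terms with a negative index are omitted. Moreover, $\omega_s(\mathbf n,\mathbf n')=0$ unless all coordinates of $\mathbf n$ and $\mathbf n'$ are active for $s$.

Let $(\mathbf n,\mathbf n')\ne(0,0)$. Lemma 4.3 provides an $s$, depending only on the potentials, for which $\omega_s(\mathbf n,\mathbf n')=0$. For this $s$, equation (4.4) determines $\rho(\mathbf n,\mathbf n')$ from entries of lower total degree. It then determines $\omega_{s'}(\mathbf n,\mathbf n')$ for every other $s'$.

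By induction, all entries are fixed multiples of $\rho(0,0)$, which is fixed by $\operatorname{Tr}\rho=1$. This proves uniqueness. For $m=1$, the rotation symmetry used in Lemma 4.2 now shows that $\bar\rho$ is diagonal.

*Rank.* Let $m=1$ and $w_s(n)=\omega_s(n,n)$. Then $w_s(0)=p_0>0$, and for $n\ge1$,
$$
p_n=w_s(n)+g_s(n-1)^2w_s(n-1)\quad\text{for all }s,\qquad\min_sw_s(n)=0.\tag{4.5}
$$
In particular $p_1>0$.

Suppose first that $w_s(1)=0$ for all $s$, which is automatic for a single input. Then (4.5) gives $p_n=0$ for $n\ge2$. Hence $q_s=g_s(0)^2p_0=p_1$ for every $s$.

If the $q_s$ are not all equal, some $w_s(1)$ is therefore positive, and $p_2>0$. For $n\ge2$, choose $s$ with $w_s(n-1)=0$. Then $w_s(n)=p_n$, so
$$
p_{n+1}\ge g_s(n)^2p_n\ge\frac{c_s^2(n+1)}{(n+1+\eta+\beta_s)^2}\,p_n.
$$
This proves both positivity and the asymptotic lower bound. ∎

### 4.3. Proofs of the rank theorems

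*Proof of Theorem 2.2.* Inputs with $q_s=0$ are Fock states, so they have $b_s=0$. For the others, the compression of $a$ is $|0\rangle\langle1|$. Take $({\uparrow},{\downarrow})=(|0\rangle,|1\rangle)$ if $\tau=+1$, and $({\uparrow},{\downarrow})=(\langle1|,\langle0|)$ if $\tau=-1$. Then (4.1) holds with $c_s=\alpha_s$, and Proposition 4.4 applies.

If the nonzero $q_s$ coincide, merge these identical inputs by adding their weights, and use the single-input case. If all $q_s$ vanish, the barycenter is the vacuum. ∎

*Proof of Theorem 2.1.* The upper bound in the first part is Proposition 4.1, and Appendix A shows that it is attained. For the second part, apply Theorem 2.2 with exactly two nonzero $q_s$, chosen distinct. ∎

The first part of Corollary 2.4 follows from Theorem 2.2 and Proposition 4.1. Corollary 2.3 is proved in Appendix B, and the second part of Corollary 2.4 in Appendix C.

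## 5. Localization and spectral decay

### 5.1. Proof of Theorem 2.5

*The exponential bound.* Let $\boldsymbol\pi$ be optimal, with barycenter $\rho$. Put $L=e^{\zeta\cdot a}$ and $L_M=L\mathsf P_M$. The operator $L_M$ is a finite matrix in the Fock basis.

For small $\varepsilon>0$, the operators $\sqrt\varepsilon L_M$ and $(1-\varepsilon L_M^\dagger L_M)^{1/2}$ are the Kraus operators of a channel. Apply it to every $\pi_s$ and differentiate $\mathcal E$ at $\varepsilon=0$. Optimality gives
$$
\operatorname{Tr}\rho\,\mathcal D(\hat n)\ge2\operatorname{Re}\sum_{s,j}\alpha_s\operatorname{Tr}\pi_s\big(\mathcal D(a_j^\dagger)\otimes b_{s,j}\big),\tag{5.1}
$$
where $\mathcal D(X)=L_M^\dagger XL_M-\frac12\{L_M^\dagger L_M,X\}$.

On the $n$-photon subspace, $L$ has norm at most $e^{|\zeta|\sqrt n}$. By Lemma 3.1, the $n$-photon component of $\pi_s^{1/2}$ has Hilbert–Schmidt norm at most $(2\kappa)^n/\sqrt{n!}$. All photon-number expansions in (5.1) therefore converge absolutely, uniformly in $M$ and locally uniformly in $\zeta$. We may thus replace $L_M$ by $L$.

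The relations $[L,a_j^\dagger]=\zeta_jL$ and $[\hat n,L]=-(\zeta\cdot a)L$ now give
$$
\mathcal D(a_j^\dagger)=-\tfrac12\zeta_jL^\dagger L,\qquad\mathcal D(\hat n)=-L^\dagger\operatorname{Re}(\zeta\cdot a)L.
$$
Hence (5.1) becomes
$$
\operatorname{Tr}\big[L\rho L^\dagger\operatorname{Re}(\zeta\cdot a)\big]\le\sum_s\alpha_s\operatorname{Tr}\big[L\pi_sL^\dagger\operatorname{Re}(\zeta\cdot b_s)\big]\le h_K(\zeta)\operatorname{Tr}L\rho L^\dagger.
$$
Apply this with $t\zeta$ in place of $\zeta$, for $t>0$. The function $\Phi(t)=\|e^{t\zeta\cdot a}\rho^{1/2}\|_2^2$ then satisfies $\Phi'\le2h_K(\zeta)\Phi$ and $\Phi(0)=1$. This proves (2.1).

*Domination.* We use the Pólya–Ehrenpreis–Martineau theorem [13, Theorem 4.5.3] in the following form. Let $K\subset\mathbb C^m$ be compact and convex, and let $F$ be entire with $|F|\le Ce^{h_K}$. Then $F(\zeta)=\mu(e^{\zeta\cdot z})$ for a linear functional $\mu$ on entire functions such that, for every bounded neighborhood $U'$ of $K$,
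$$|\mu(f)|\le C_{U'}\sup_{U'}|f|.$$

Choose an open set $U'$ with $K\subset U'\Subset U$. For a Hilbert–Schmidt operator $X$, apply the theorem to $F(\zeta)=\operatorname{Tr}(X^\dagger e^{\zeta\cdot a}\rho^{1/2})$. Comparing Taylor coefficients gives
$$|\operatorname{Tr}(X^\dagger f(a)\rho^{1/2})|\le C_X\sup_{U'}|f|$$
for every polynomial $f$. By the uniform boundedness principle,
$$
\|f(a)\rho^{1/2}\|_2\le C\sup_{U'}|f|.
$$

For a vector $v$, let $f_v(z)=e^{|z|^2/2}\langle v|z\rangle$. If $v$ is a finite combination of Fock states, then $f_v$ is a polynomial and $\langle v|=\langle0|f_v(a)$. The mean-value inequality yields
$$
\langle v|\rho|v\rangle\le\|f_v(a)\rho^{1/2}\|_2^2\le C^2\sup_{U'}|f_v|^2\le C'\int_U|\langle v|z\rangle|^2\,dz.
$$
Such vectors are dense, so (2.2) follows. ∎

### 5.2. Proof of Corollary 2.6

*Upper bounds.* The space of vectors with fewer than $M$ photons has dimension $\binom{M+m-1}m$. By Lemma 3.1, this number bounds $\operatorname{rank}_\varepsilon\rho$ whenever $(4\kappa^2)^M/M!\le\varepsilon$. Stirling's formula gives (2.3).

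Now let $m=1$ and $\gamma>\operatorname{cap}K$. Capacity equals the Chebyshev constant [15, Section 5.5], so there is a monic polynomial $P$, of some degree $d$, with $|P|<\gamma^d$ on $K$. Put $U=\{|P|<\gamma^d\}$ and choose $R$ with $U\subset\{|z|<R\}$.

For $k=dl$, divisibility of $f_v$ by $P^l$ imposes $k$ linear conditions on $v$. Take a unit vector satisfying them, so that $|f_v(z)|\le e^{|z|^2/2}$. For large $k$, the maximum principle for $f_v/P^l$ on $|z|\le\sqrt k$ gives
$$
\sup_U|f_v|\le\gamma^ke^{k/2}(\sqrt k-R)^{-k}.
$$
By (2.2) and the min–max principle,
$$\lambda_k\le C\gamma^{2k}e^k(\sqrt k-R)^{-2k}.$$
Monotonicity of $\lambda_k$ covers the indices not divisible by $d$. Letting $\gamma\downarrow\operatorname{cap}K$ proves (2.4).

*Sharpness.* For the inputs of Corollary 2.4, each $K_s$ is the disk $\{|z|\le\frac12\}$, and so is $K$. Its capacity is $\frac12$. By Theorem 2.2, for each $\gamma<\frac12$ there is $\delta\in(0,1)$ with $p_n\ge\delta\gamma^{2n}/n!$ for all $n$. The right side decreases in $n$, so $\lambda_n$ obeys the same bound. This gives the limit $\frac14$.

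Finally, $\bar\rho^{\otimes m}$ has at least $\binom{M+m}m$ eigenvalues of size at least $\delta^m\gamma^{2M}/M!$. Taking the largest $M$ for which this exceeds $\varepsilon$ gives equality in (2.3). ∎

## Appendix A. Sharpness of the bound $r^2$

Let $r\ge2$, and let $T_1,\dots,T_{r^2-1}$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian $r\times r$ matrices. Then $\sum_jT_j^2=(r-1/r)1$.

**The inputs.** Take $m=r^2$ modes. Let $|1_j\rangle$ be the one-photon states of the first $r^2-1$ modes, and let $\ell$ map the $k$th basis vector of $\mathbb C^r$ to the Fock state $|2k\rangle$ of the last mode. For $\delta>0$, define an isometry
$$
\iota v=Z^{-1/2}\Big(|0\rangle\otimes\ell v+\delta\sum_j|1_j\rangle\otimes\ell T_jv\Big),\qquad Z=1+\delta^2(r-1/r).
$$
Then $\iota^\dagger a_j\iota=(\delta/Z)T_j$ for $j<m$, and $\iota^\dagger a_m\iota=0$.

Let $\sigma_1=\iota\iota^\dagger/r$, and let all other inputs be the vacuum. The matrices $T_j^\top$ form a basis of the same kind. So for either $\tau$ we must minimize the expectation of
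$$
H_\varepsilon=\hat n-\varepsilon\sum_j(a_j+a_j^\dagger)\otimes T_j,\qquad\varepsilon=\alpha_1\delta/Z,
$$
over states with second marginal $1/r$.

**The ground space.** For small $\varepsilon$, the spectral projection $E_\varepsilon$ onto the spectrum near $0$ has rank $r$ and is analytic in $\varepsilon$. First-order perturbation theory gives
$$
W_\varepsilon v:=E_\varepsilon(|0\rangle\otimes v)=|0\rangle\otimes v+\varepsilon\sum_j|1_j\rangle\otimes T_jv+O(\varepsilon^2).\tag{A.1}
$$
The group $SU(r)$ acts on $\mathbb C^r$, and on the first $r^2-1$ modes through its adjoint representation. This action commutes with $H_\varepsilon$ and fixes the vacuum. Hence $W_\varepsilon$ identifies $\operatorname{Ran}E_\varepsilon$ with the irreducible representation $\mathbb C^r$.

By Schur's lemma, $\operatorname{Ran}E_\varepsilon$ is the ground space, and $E_\varepsilon/r$ has second marginal $1/r$. So this state is optimal. It is the only optimizer, because $X\mapsto\operatorname{Tr}_{\mathcal H}W_\varepsilon XW_\varepsilon^\dagger$ is close to the identity and hence injective.

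**The rank.** View $W_\varepsilon$ as an $r\times r$ matrix with entries in $\mathcal H$. The range of the barycenter is the span of these entries. By (A.1), it contains
$$
r^{-1}\operatorname{Tr}W_\varepsilon=|0\rangle+O(\varepsilon),\qquad\varepsilon^{-1}\operatorname{Tr}(T_jW_\varepsilon)=|1_j\rangle+O(\varepsilon).
$$
These $r^2$ vectors are independent for small $\varepsilon$. The unique barycenter therefore has rank $r^2$. ∎

## Appendix B. Proof of Corollary 2.3

Let $\phi$ be a non-Gaussian unit vector of finite energy, and let $z=\langle\phi,a\phi\rangle$. The vectors $\phi,a\phi,a^\dagger\phi$ are independent, since a linear relation among them forces $\phi$ to be Gaussian. Set $(u,v)=(a\phi,a^\dagger\phi)$ if $\tau=+1$, and $(u,v)=(a^\dagger\phi,a\phi)$ if $\tau=-1$.

Let $\mathcal F$ be the span of the Fock states. Choose $\chi_0\in\mathcal F$ orthogonal to $\phi$ and $v$, with $\langle\chi_0,u\rangle=1$.

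On any subspace of finite codimension in $\mathcal F$, the numerical range of $a$ is all of $\mathbb C$. Indeed, it is convex by the Toeplitz–Hausdorff theorem. It lies in no half-plane, as one sees by testing $\operatorname{Re}(e^{i\vartheta}a)$ on combinations of the vectors $|3k\rangle+e^{-i\vartheta}|3k+1\rangle$ with $k$ large.

We can therefore choose a unit vector $\chi_1\in\mathcal F$, orthogonal to $\phi,u,v,\chi_0,a\chi_0,a^\dagger\chi_0$, such that
$$
\langle\chi_1,(a-z)\chi_1\rangle=-\langle\chi_0,(a-z)\chi_0\rangle.
$$
Put $\gamma=\|\chi_0+\chi_1\|^{-1}\in(0,1]$ and $\chi=\gamma(\chi_0+\chi_1)$. Then
$$\chi\perp\phi,v,\qquad\langle\chi,a\chi\rangle=z,\qquad\langle\chi,u\rangle=\gamma.$$
The input $(1-q)|\phi\rangle\langle\phi|+q|\chi\rangle\langle\chi|$ thus has $b=z+\gamma|{\uparrow}\rangle\langle{\downarrow}|$, where $\uparrow$ corresponds to $\chi$.

Modify two non-Gaussian inputs in this way, with small distinct values of $q$, and leave the others pure. After the scalar parts of the $b_s$ are removed by a displacement, (4.1) holds with $c_s=\alpha_s\gamma_s$. Proposition 4.4 gives a unique faithful barycenter. Let both values of $q$ tend to zero. ∎

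## Appendix C. The optimal value is not semialgebraic

We prove the second part of Corollary 2.4. Here $c_1=c_2=\frac12$. Up to a constant factor and an affine function of $q$, the optimal value is $\mathcal E_*(q)$. Fix potentials as in Lemma 4.2, and put $y_s=\beta_s+\eta>2$.

**The alternating chain.** By (4.5), for each $n\ge1$ exactly one index $s(n)$ has $w_{s(n)}(n)>0$, and $s(n)$ alternates. Set $s(0)=s(2)$ and
$$x_n=A_{s(n)}(n),\qquad g_n=g_{s(n)}(n).$$
Since $n$ is active for $s(n)$,
$$
x_n=\tfrac12\sqrt{n+1}\,g_n=\frac{(n+1)/4}{n+1+y_{s(n)}-x_{n+1}}.\tag{C.1}
$$
The bound $\beta_s>2$ gives $x_n\le(n+1)/8$. Substituting this in (C.1) gives $g_n\le\sqrt{n+1}/(n+4)<1$.

For $n\ge1$, the numbers $w_n=w_{s(n)}(n)$ satisfy $w_{n+1}=g_n^2w_n$, so they decrease. Since $\sum_nw_s(n)=1-q_s$,
$$q_{s(2)}-q_{s(1)}=w_1-w_2+w_3-\cdots>0.$$
Thus $s(n)=1$ exactly when $n$ is even.

Let $J(y)$ be the compression of $\hat n-\frac12(a+a^\dagger)$ to $\{|0\rangle\}^\perp$, plus $y_1$ on odd levels and $y_2$ on even levels. This Jacobi matrix is positive definite and has compact resolvent. Define $\psi_1=1$ and $\psi_{n+1}=g_n\psi_n$. The sequence $\psi$ decays faster than exponentially, and (C.1) says that $J(y)\psi=(4x_0)^{-1}|1\rangle$. Therefore
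$$
x_0=F(y):=\tfrac14\langle1|J(y)^{-1}|1\rangle.\tag{C.2}
$$

**The pair $y$ determines $q$.** It determines $x_0$ and $\psi$, and hence every $x_n$ and $g_n$. The number $t=g_2(0)<1$ is then determined by
$$
t+t^{-1}=2(x_1+y_2-x_0),
$$
which follows from $1/(2t)=x_1+\beta_2$ and $\eta=x_0+t/2$. Now (4.5) and $\sum_np_n=1$ determine all $w_s(n)$, and hence $q$.

Finally, level $0$ is active for both inputs. Adding the two equalities $A_s(1)+\beta_s=1/(4A_s(0))$ gives
$$
4x_0(\eta-x_0)(1+\eta+\beta_1+\beta_2)=\eta.\tag{C.3}
$$

**Conclusion.** We use standard facts on semialgebraic functions and dimension from [3, Chapter 2]. Suppose that $\mathcal E_*$ is semialgebraic on an open box $O$. After shrinking $O$, it is $C^1$.

The constraints in Lemma 4.2 do not involve $q$. Hence $\mathcal E_*(q')\ge-\eta-\beta\cdot q'$ for all $q'$, with equality at $q$. It follows that
$$\beta=-\nabla\mathcal E_*,\qquad\eta=-\mathcal E_*-\beta\cdot q$$
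are continuous semialgebraic functions on $O$. The map $q\mapsto y$ is continuous and injective, so its image is open.

By (C.2) and (C.3), the graph of $F$ over this image lies in a semialgebraic set of dimension at most two. There is therefore a nonzero polynomial $P(y,x)$ with $P(y,F(y))=0$ on an open set.

Choose $y^0$ in this set at which the leading coefficient of $P$ in $x$ is nonzero. Along the line $y^0+(t,t)$,
$$F=\tfrac14\langle1|(J(y^0)+t)^{-1}|1\rangle$$
is meromorphic in $t\in\mathbb C$. Every eigenvector of $J(y^0)$ has a nonzero first component, so this function has infinitely many poles. The identity $P=0$ continues analytically, and it forces the leading coefficient to vanish at each pole. That coefficient is a nonzero polynomial in $t$, which is a contradiction. ∎
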